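\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\B}{\mathcal{B}}
\newcommand{\SG}{\mathcal{SG}}
\newcommand{\SE}{\mathcal{SE}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dinf}{d_{\inf}}

\title{Bandit algorithms: The exact price of logarithmic regret\\
in statistical robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ashutosh, Nair, Kagrecha and Jagannathan showed that a bandit algorithm with
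logarithmic regret cannot be consistent over broad classes of reward
distributions. We determine how much is lost on each instance. Given a
logarithmic guarantee on a model, we define a number $J(\nu)$ for every instance
$\nu$ with finite means. Any algorithm with that guarantee has regret at least
$n^{1-J(\nu)-o(1)}$ on $\nu$. Our main result is that, under a regularity
condition on the guarantee, a \emph{single} algorithm keeps the guarantee,
constants included, and matches this bound on \emph{all} instances. Its regret
exponent is always below one, and its regret is arbitrarily close to logarithmic
whenever $J(\nu)>1$. The construction also yields optimal regret tails. For
bounded and for moment-bounded rewards, it gives asymptotically optimal
algorithms that attain the tail lower bound of Fan and Glynn, closing a gap left
open by Panda and Agrawal.
\end{abstract}

\section{Introduction}

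In the stochastic multi-armed bandit (MAB) problem, a learner repeatedly chooses
one of $k$ arms and receives a sample from its unknown reward distribution. The
learner is judged by its \emph{regret}, the expected reward lost over $n$ rounds
by not always choosing an arm with the largest mean.

Most regret guarantees have the same form. One postulates a model, such as
$\sigma$-subGaussian rewards, and proves that within the model a suboptimal arm
$i$ is pulled at most about $c_i\log n$ times. Ashutosh et al.~\cite{ANKJ} showed
that such guarantees come at a price. An algorithm that is consistent over all
bounded, subGaussian or subexponential distributions, or over all distributions
with a moment of order above one, has super-logarithmic regret. An algorithm
with logarithmic regret therefore suffers power-law regret on some instance
outside its model.

This theorem does not say which instances must suffer, or what the power must
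be. Nor does it say whether protecting one instance exposes another. We answer
these three questions.

\textbf{Our contributions:} We attach to each logarithmic guarantee a function
$J$, given by an explicit minimization of Kullback--Leibler divergences and
defined on all instances with finite means.

First, a standard change of measure shows that every algorithm with the
guarantee has regret at least $n^{1-J(\nu)-o(1)}$ on $\nu$. This is a
quantitative form of the theorem of~\cite{ANKJ}.

Second, and this is the main result, the bound is exact. For each regular
guarantee that can be met at all, one algorithm meets it and satisfies
\[
\lim_{n\to\infty}\frac{\log(1+\text{regret on }\nu)}{\log n}=\max\{0,1-J(\nu)\}<1
\]
for every $\nu$ with finite means. Among algorithms with the same guarantee, it
thus has the smallest exponent on every instance. The model may be nonparametric
or couple the arms, and optimal arms need not be unique.

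Third, an armwise version of $J$ is the best possible exponent for the tail of
the number of suboptimal pulls. This determines the lightest regret tail that is
compatible with asymptotic optimality, for bounded and for moment-bounded
rewards.

\textbf{Related literature:} The classical lower bounds are due to Lai and
Robbins~\cite{LR}, Burnetas and Katehakis~\cite{BK}, and Graves and
Lai~\cite{GL}; see also~\cite{LS}. Ramdas~\cite{Ram} recently characterized the
product models on which the Burnetas--Katehakis bound is attainable. That
characterization concerns expected regret inside the model, and we claim no
novelty for attaining this bound. Hadiji and Stoltz~\cite{HS} and Genalti and
Metelli~\cite{GM} found the trade-off between worst-case and instance-dependent
rates when a range or a moment bound is unknown.

Three works are closest to ours. Do and Nguyen~\cite{DN} fix a moment-based
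exploration \emph{budget}, a term we borrow, and identify the laws on which it
forces polynomial regret. Their results hold at finite horizons, which ours do
not. Their frontier is determined up to constant factors, and their converse
bounds the regret exponent from below. Fan and Glynn~\cite{FG} prove a lower
bound on the regret tail of asymptotically optimal algorithms, and compute the
tail exponent of KL-UCB for exponential families, including under
misspecification. Panda and Agrawal~\cite{PA} match that lower bound for finite
alphabets and for so-called discrimination equivalent classes. They leave a gap
for bounded and moment-bounded rewards, and ask for it to be closed and for
algorithms with better tails. To our knowledge, the best misspecification
exponent over \emph{all} algorithms with a given guarantee was not known, nor
that one algorithm attains it everywhere.

Our algorithm combines several existing ideas. Tracking an exploration rate
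computed from the estimated instance goes back to~\cite{GL,CMP}. Enlarging a
hypothesis by a small L\'evy ball comes from universal hypothesis
testing~\cite{ZG}. Countable unions of closed sets and Baire category arguments
were used for testing in~\cite{DP}. Increasing covers of the model, a pilot
sample of size $\sqrt{\log t}$, and a Baire obstruction for bandits all appear
in~\cite{Ram}. The median of means was used for bandits in~\cite{BCL}.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:lower} gives the
lower bound and Section~\ref{sec:upper} the matching algorithm.
Section~\ref{sec:examples} evaluates the exponents for standard models. Full
proofs are in the appendices.

\section{Model and Preliminaries}\label{sec:model}

We first fix notation for reward distributions, and then formalize what a
logarithmic guarantee is.

\subsection{Preliminaries}

We use the following classes, with the notation of~\cite{ANKJ} where it applies.
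\begin{itemize}
\item $\cP$ is the set of Borel probability measures on $\mathbb R$, and $\cL$ is
the set of $P\in\cP$ with a finite mean $\mu(P)$.
\item $\B([0,1])$ is the set of distributions on $[0,1]$. The class $\SG(\sigma)$
consists of the $P\in\cL$ with
$\int e^{z(y-\mu(P))}dP(y)\le e^{z^2\sigma^2/2}$ for all real $z$. The classes of
all bounded, subGaussian and subexponential distributions are $\B$, $\SG$ and
$\SE$.
\item $\G(\epsilon,B)=\{P:\int|y|^{1+\epsilon}dP(y)\le B\}$, and $\G$ is the union
of these sets over $\epsilon,B>0$.
\end{itemize}
We write $D(P,Q)=\int\log(dP/dQ)\,dP$ for the Kullback--Leibler divergence, which
is infinite unless $P\ll Q$. The point mass at $z$ is $\delta_z$. We put
$z_+=\max\{z,0\}$ and $\inf\emptyset=\infty$.

The space $\cP^k$ carries the topology of weak convergence. It is metrized by
$\rho$, the largest L\'evy distance between corresponding coordinates. A
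\emph{cell} is a closed subset of $\cP^k$ whose coordinate distributions form a
uniformly integrable family. A cell is compact, and the means are continuous on
it. We reserve the term \emph{$\sigma$-compact} for countable unions of cells.
Finite unions of cells are cells, and relatively open or closed subsets of a
$\sigma$-compact set are $\sigma$-compact. The sets $\B([0,1])^k$ and
$\G(\epsilon,B)^k$ are cells. Countable subsets of $\cL^k$ are $\sigma$-compact,
and so is $\G^k=\bigcup_l\G(1/l,l)^k$.

\subsection{Problem formulation}

An instance with $k\ge2$ arms is an element $\nu\in\cL^k$. Its means are
$\mu_i=\mu(\nu_i)$, its optimal mean is $\mu^*=\max_i\mu_i$, and its gaps are
$\Delta_i=\mu^*-\mu_i$. An algorithm $\pi$ may be randomized, accepts arbitrary
real rewards, and does not know the horizon. If $T_i(n)$ counts the pulls of arm
$i$ in $n$ rounds, the regret is $R_n(\pi,\nu)=\sum_i\Delta_i\EE_\nu[T_i(n)]$. The
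algorithm is \emph{consistent} at $\nu$ if $R_n(\pi,\nu)=o(n^a)$ for every $a>0$.

\begin{definition}
A \emph{budget} $(\E,c)$ consists of a model $\E\subset\cL^k$ and a map
$c:\E\to[0,\infty]^k$ such that $c_i(\lambda)=\infty$ whenever arm $i$ is optimal
in $\lambda$. An algorithm \emph{meets} the budget if, at every $\lambda\in\E$, it
is consistent and
\[
\limsup_{n\to\infty}\frac{\EE_\lambda[T_i(n)]}{\log n}\le c_i(\lambda)
\qquad\text{for all }i.
\]
\end{definition}

For example, a tuned UCB algorithm meets the budget $c_i=2\sigma^2/\Delta_i^2$ on
$\SG(\sigma)^k$ \cite[Chapter~8]{LS}.

Tail bounds are stated over the range used in~\cite{FG,PA}. The notation
$\PP_\nu(T_j(n)>x)\le x^{-a+o(1)}$ means that, for all $\gamma\in(0,1)$ and
$\theta<a$, the probability is at most $x^{-\theta}$ for all large $n$ and all
\[
x\in[(\log n)^{1+\gamma},\,(1-\gamma)n].
\]
Lower bounds are read in the same way with $\theta>a$. They are vacuous when
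$a=\infty$.

\section{Unavoidable regret for algorithms with a logarithmic guarantee}
\label{sec:lower}

In this section, we bound from below what a budget costs on an arbitrary
instance $\nu$. The cost arises from instances in the model that $\nu$ can
imitate.

\begin{definition}
An instance $\lambda\in\E$ is a \emph{$j$-decoy} for $\nu\in\cL^k$ if arm $j$ is
optimal in $\lambda$, all the divergences $D(\lambda_i,\nu_i)$ are finite, and
$\lambda_i=\nu_i$ whenever $c_i(\lambda)=\infty$. Its \emph{cost} is the sum in
\begin{equation}\label{eq:J}
J_j(\nu)=\inf_{j\text{-decoys }\lambda}\ \sum_{i:\,c_i(\lambda)<\infty}
c_i(\lambda)\,D(\lambda_i,\nu_i).
\end{equation}
We set $J(\nu)=\inf\{J_j(\nu):\Delta_j(\nu)>0\}$. The budget is \emph{feasible} if
$J\ge1$ on $\E$.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $\pi$ meet the budget $(\E,c)$, and let $\nu\in\cL^k$.
\begin{enumerate}
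\item[(a)] If $J(\nu)<\infty$, then $R_n(\pi,\nu)\ge n^{1-J(\nu)-o(1)}$. In
particular, the budget is feasible.
\item[(b)] If arm $j$ is suboptimal and no other arm has the same mean, then
$\PP_\nu(T_j(n)>x)\ge x^{-J_j(\nu)-o(1)}$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:lower}, uses the change of measure in the form
given in~\cite{GMS}. Under a decoy $\lambda$, the algorithm takes at most about
$c_i(\lambda)\log n$ samples from arm $i$. Under $\nu$, that many samples resemble
$\lambda_i$ with probability about $n^{-c_i(\lambda)D(\lambda_i,\nu_i)}$. If this
happens for all arms, the algorithm commits to a wrong one. Feasibility is the
familiar system of constraints of~\cite{GL}. For the Burnetas--Katehakis budget
and $\nu\in\E$, part (b) is the bound of~\cite{FG}.

To recover Theorem~1 of~\cite{ANKJ}, let $\M\in\{\B,\SG,\SE,\G\}$ and let
$\lambda\in\M^k$ have a suboptimal arm $i$. Suppose that
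$R_n(\pi,\lambda)=O(\log n)$ along some sequence of horizons. Along that sequence,
$\pi$ meets a budget on $\E=\{\lambda\}$ with $c_i<\infty$. Replace $\lambda_i$ by
$(1-w)\lambda_i+w\delta_z$, with $z$ so large that arm $i$ becomes the only optimal
arm. The new instance $\nu\in\M^k$ has $J(\nu)\le c_i\log\frac1{1-w}$. The proof of
(a) treats each horizon separately, so it applies along the sequence. Letting
$w\to0$ shows that $\pi$ is inconsistent over $\M^k$, with exponents arbitrarily
close to one.

\section{Optimally robust algorithms}\label{sec:upper}

In this section, we show that Theorem~\ref{thm:lower} is exact. We first treat
regular budgets, for which one algorithm is optimal on all of $\cL^k$. We then
turn to a much larger family of budgets. As in~\cite{ANKJ}, a function
$f:\mathbb N\to(0,\infty)$ is \emph{slow growing} if it is nondecreasing, tends to
infinity, and is $o(n^a)$ for every $a>0$.

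\begin{definition}
A budget is \emph{regular} if $\E$ is closed in $\cP^k$ and $\sigma$-compact, the
means are continuous on $\E$, and each $c_i$ is lower semicontinuous and bounded
away from zero. It is \emph{tame} if $\E$ and all the sets
$\{\lambda\in\E:c_i(\lambda)<q\}$, for real $q>0$, are $\sigma$-compact.
\end{definition}

Regular budgets are tame. Every budget $c_i=C/\Delta_i^p$ with $C,p>0$ on
$\B([0,1])^k$ or $\G(\epsilon,B)^k$ is regular. Section~\ref{sec:examples} gives
further examples.

\subsection{Robust Budget Tracking algorithm for regular budgets}

Given a regular budget, an integer $m\ge1$ and $\xi\in\cP^k$, define
\begin{align*}
N^m(\xi)&=\{\lambda\in\E:\rho(\lambda,\xi)<1/m\},\\
b_i^m(\xi)&=\min\Big\{m,\ \inf_{\lambda\in N^m(\xi)}c_i(\lambda)\Big\},\\
O_j^m&=\{\xi\in\cP^k:\text{arm $j$ is optimal in some }\lambda\in N^m(\xi)\}.
\end{align*}
The sets $O_j^m$ and $\{b_i^m<q\}$ are open, so rules based on them are
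measurable.

Robust Budget Tracking (R-BT) is stated as Algorithm~\ref{alg}. While the
empirical distributions are close to the model, it explores as much as the budget
allows and then trusts the model. Otherwise it explores slightly more than
logarithmically and compares medians of means. It takes a sequence of budgets as
input, and in this subsection that sequence is constant.

\begin{algorithm}[t]
\caption{R-BT (ties go to the smallest index)}\label{alg}
\textbf{Input} regular budgets $(\E^l,c^l)_{l\ge1}$, integers
$1\le m_1<m_2<\cdots$, slow growing $f$
\begin{algorithmic}
\For{$t=1,2,\dots$}
\State $r\gets1+\lfloor\log t\rfloor$, and $u_i\gets T_i(t-1)$ for each arm $i$
\State $l\gets$ the largest index with
$m_l\le\min\{\log r,\,f(\lceil e^{r-1}\rceil)/3\}$, or $1$ if there is none
\State $m\gets m_l$; let $b_i^m$ and $O_j^m$ refer to the budget $(\E^l,c^l)$
\If{some arm has $u_i<\sqrt r$} pull it \Comment{Rule 1}
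\Else
\State $\xi_i\gets$ empirical law of the first $s_i=\min\{u_i,2mr\}$ rewards of arm
$i$, for each $i$
\If{some arm has $u_i<(1+1/l)\,b_i^m(\xi)\,r$} pull it \Comment{Rule 2}
\ElsIf{$\xi\in O_j^m$ for some $j$} pull arm $j$ \Comment{Rule 3}
\Else
\State split the first $mr$ rewards of each arm into $r$ blocks of size $m$
\State pull the arm with the largest median of block averages \Comment{Rule 4}
\EndIf
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Rule~4 is reached only if $N^m(\xi)$ is empty. Then $b_i^m(\xi)=m$ for all $i$, so
the rewards it needs have been collected.

\begin{theorem}\label{thm:regular}
Let $(\E,c)$ be regular and feasible, and let $f$ be slow growing. There is a
sequence $(m_l)$, depending only on the budget, for which R-BT with
$(\E^l,c^l)=(\E,c)$ meets the budget and has the following properties. For every
$\nu\in\cL^k$ and every suboptimal arm $j$,
\begin{align}
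\PP_\nu(T_j(n)>x)&\le x^{-J_j(\nu)+o(1)},\label{eq:tail}\\
\EE_\nu[T_j(n)]&\le n^{(1-J_j(\nu))_++o(1)},\label{eq:mean}\\
\EE_\nu[T_j(n)]&\le f(n)\log n+O(1)\qquad\text{if }J_j(\nu)>1.\label{eq:near}
\end{align}
Moreover, for every $\nu\in\cL^k$,
\begin{equation}\label{eq:exact}
\lim_{n\to\infty}\frac{\log(1+R_n(\text{\rm R-BT},\nu))}{\log n}=(1-J(\nu))_+<1.
\end{equation}
\end{theorem}

We draw four conclusions from this theorem.
\begin{itemize}
\item By Theorem~\ref{thm:lower}, no algorithm meeting the budget has a smaller
regret exponent on any instance, even if it is designed for that instance. Once
the budget is fixed, there is no further trade-off between instances.
\item A regular logarithmic guarantee never forces linear regret. The exponent
in~\eqref{eq:exact} is below one, assuming only finite means.
\item A $j$-decoy has $\lambda_j=\nu_j$. For $\E=\M^k$, inconsistency is therefore
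forced only if some \emph{suboptimal} arm lies exactly in $\M$. If all suboptimal
arms are misspecified, then $J=\infty$ and the regret is $O(f(n)\log n)$.
\item The empty model gives regret $O(f(n)\log n)$ on all of $\cL^k$. This contains
the rate obtained on $\G^k$ in~\cite{ANKJ}.
\end{itemize}
Appendix~\ref{app:upper} contains the proof. Its main step shows that the cost of
misleading Rule~3 converges to $J_j(\nu)$ as the resolution $m$ grows. The speed of
this convergence depends on $\nu$, but the algorithm does not need to know it.

\subsection{Robust Budget Tracking algorithm for tame budgets}

Some natural budgets are not regular. For instance, $2\sigma^2/\Delta_i^2$ is not
bounded away from zero on $\SG(\sigma)^k$. We handle such budgets by approximating
them from above with regular ones.

\begin{theorem}\label{thm:tame}
Let $(\E,c)$ be tame and feasible, and let $f$ be slow growing. For each $j$, let
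$a_j:\cL^k\to[0,\infty]$ satisfy $a_j\le J_j$, and suppose that $\{a_j>\theta\}$ is
$\sigma$-compact for every $\theta>0$. With suitable inputs, R-BT meets the budget
and satisfies \eqref{eq:tail}--\eqref{eq:near} with $a_j$ in place of $J_j$, for
every $\nu\in\cL^k$ and every suboptimal $j$.
\end{theorem}

This is also proved in Appendix~\ref{app:upper}. It follows that a tame budget can
be met if and only if it is feasible. We may also take $a_j=J_j$ on any countable
set and $a_j=0$ elsewhere. Hence $(1-J(\nu))_+$ is still the smallest achievable
exponent at each $\nu\in\cL^k$.

Simultaneous optimality on all of $\cL^k$ can fail for tame budgets. Let $\E$
consist of the instances $(\cN(y,1),\cN(0,1))$ with $y\in[1,2]$ rational, and let
$c=(\infty,1/9)$. This budget is tame and feasible. For $y\in[1,2]$, the instance
$\nu^y=(\cN(y,1),\cN(3,1))$ has $J=1/2$ if $y$ is rational and $J=\infty$ otherwise.
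Suppose that $\pi$ meets the budget and is consistent at $\nu^y$ for all irrational
$y$. The sets
\[
\{y\in[1,2]:R_n(\pi,\nu^y)\le n^{1/3}\text{ for all }n\ge N\},\qquad N\ge1,
\]
are closed, since $\nu^y$ is continuous in total variation. By
Theorem~\ref{thm:lower}, their union is exactly the set of irrationals in $[1,2]$.
This contradicts Baire's theorem.

\section{Analysis of standard models}\label{sec:examples}

In this section, we evaluate the exponents for two kinds of guarantee. The
calculations are in Appendix~\ref{app:examples}.

The first is asymptotic optimality. Let $\M$ be $\B([0,1])$ or $\G(\epsilon,B)$. The
largest mean $\bar\mu$ in $\M$ is $1$ or $B^{1/(1+\epsilon)}$ respectively, and only
$\delta_{\bar\mu}$ attains it. Put
\[
\dinf(P,y)=\inf\{D(P,Q):Q\in\M,\ \mu(Q)>y\}.
\]
An algorithm is \emph{asymptotically optimal} on $\M^k$ if it meets the budget with
$c_i(\lambda)=1/\dinf(\lambda_i,\mu^*(\lambda))$ on suboptimal arms. Such algorithms
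are known~\cite{HT,AJK}.

\begin{corollary}\label{cor:optimal}
For this budget, let $j$ be suboptimal in $\nu$ with $\nu_j\ne\delta_{\bar\mu}$. If
$\nu_j\notin\M$, then $J_j(\nu)=\infty$. Otherwise
\begin{equation}\label{eq:FG}
J_j(\nu)=\sum_{i:\ \mu_i>\mu_j\text{ or }\nu_i\notin\M}\ \
\inf_{P\in\M:\ \mu(P)<\mu_j}\frac{D(P,\nu_i)}{\dinf(P,\mu_j)}>0.
\end{equation}
For each slow growing $f$, there is an asymptotically optimal algorithm on $\M^k$
that satisfies \eqref{eq:tail}--\eqref{eq:near} for all such pairs $(\nu,j)$ with
$\nu\in\G^k$. In particular, for every $\nu\in\M^k$ with distinct means and every
suboptimal $j$, it has
\[
\PP_\nu(T_j(n)>x)=x^{-J_j(\nu)+o(1)}.
\]
\end{corollary}

Inside the model, \eqref{eq:FG} is the exponent in the Fan--Glynn lower bound
\cite[Theorem~4.1]{PA}, and each summand is at least one. The upper bound of
\cite[Theorem~4.5]{PA} replaces each summand by one. Corollary~\ref{cor:optimal}
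shows that the lower bound is attained for both classes. It does not determine the
tail of the particular algorithm studied in~\cite{PA}.

For an instance outside the model, take $\M=\B([0,1])$ and $k=2$. Let arm~2 lie in
$\M$ with mean $y\in(0,1)$. Let arm~1 pay $z>1$ with probability $p<1$ and zero
otherwise, where $pz>y$. Only $P=\delta_0$ has finite divergence in~\eqref{eq:FG},
and $\dinf(\delta_0,y)=-\log(1-y)$. The best regret exponent of an asymptotically
optimal algorithm is therefore
\[
\Big(1-\frac{\log(1-p)}{\log(1-y)}\Big)_+.
\]
Consistency on this instance is possible exactly when $p\ge y$.

The second guarantee concerns a mismatched subGaussian parameter, which is the
motivating example of~\cite{ANKJ}.

\begin{corollary}\label{cor:sg}
Let $\E=\SG(\sigma)^k$ and $c_i=2\sigma^2/\min\{\Delta_i,H\}^2$, where
$0<H\le\infty$. This budget is feasible and tame, and it is regular if $H<\infty$.
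Suppose that $\nu_1=\cN(\mu_1,\tau^2)$ with $\kappa=\sigma^2/\tau^2<1$, and that the
other arms lie in $\SG(\sigma)$ with largest mean $\mu_1-g$, where $g>0$. Then
\[
J(\nu)=\kappa\Big(1+\frac gH\Big)^2+\frac{\sigma^2}{H^2}(\kappa-1-\log\kappa).
\]
If $H=\infty$ and $\nu_1$ is instead a Laplace distribution with mean $\mu_1$, then
$J(\nu)=0$.
\end{corollary}

The case $H=\infty$ is the textbook guarantee. Its exact price on the Gaussian
instance is regret $n^{1-\sigma^2/\tau^2+o(1)}$. On one fixed light-tailed instance,
it forces regret $n^{1-o(1)}$ for every algorithm. A finite $H$ changes the
guarantee only for gaps larger than $H$. By Theorem~\ref{thm:regular}, that is
enough to bring the exponent below one on every instance with finite means.

\section{Concluding remarks}

We have determined the regret exponent that a regular logarithmic guarantee forces
on each instance, and shown that one algorithm attains all these exponents
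together. The results are asymptotic. The sequence $(m_l)$ is obtained by
compactness, and R-BT optimizes over the model, so we make no claim about
computational cost or short horizons. Efficient versions with finite-time bounds
remain to be found. The precise regret on instances outside the model with
$J(\nu)=1$ is also open; there we prove only that it is $n^{o(1)}$.

\section*{Broader Impact}
The results are theoretical, and we anticipate no direct societal effects.

\appendix

\section{Appendix for Section~\ref{sec:lower} -- Unavoidable regret}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $j$ be suboptimal in $\nu$, and let $\lambda$ be a $j$-decoy of cost $C$. Write
$\PP^n_\lambda$ and $\PP^n_\nu$ for the laws of the first $n$ rounds. The divergence
decomposition \cite[Lemma~15.1]{LS} and the budget give
\[
D(\PP^n_\lambda,\PP^n_\nu)=\sum_i\EE_\lambda[T_i(n)]\,D(\lambda_i,\nu_i)
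\le(C+o(1))\log n,
\]
because the terms with $c_i(\lambda)=\infty$ vanish.

Fix $\gamma\in(0,1)$. Let $F_n$ be the event that the optimal arms of $\lambda$
receive more than $(1-\gamma/2)n$ of the first $n$ pulls. Consistency at $\lambda$
and Markov's inequality give $\PP_\lambda(F_n)\to1$. By data processing,
\[
D(\PP^n_\lambda,\PP^n_\nu)\ge\PP_\lambda(F_n)\log\frac1{\PP_\nu(F_n)}-\log2.
\]
Hence $\PP_\nu(F_n)\ge n^{-C-o(1)}$.

Every optimal arm $i$ of $\lambda$ has $\lambda_i=\nu_i$, and $j$ is one of them. All
these arms therefore have mean $\mu_j(\nu)$ in $\nu$, and
\[
R_n(\pi,\nu)\ge\Delta_j(\nu)(1-\gamma/2)\,n\,\PP_\nu(F_n)\ge n^{1-C-o(1)}.
\]
Taking the infimum over $\lambda$ and $j$ proves the bound in (a). For $\nu\in\E$,
consistency then forces $J(\nu)\ge1$.

Under the assumption of (b), $j$ is the only optimal arm of $\lambda$. For
$(\log n)^{1+\gamma}\le x\le(1-\gamma)n$, put $n'=\lceil x/(1-\gamma/2)\rceil\le n$.
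The event $F_{n'}$ implies $T_j(n)>x$. Since $n'\to\infty$ uniformly over this range,
$\PP_\nu(T_j(n)>x)\ge x^{-C-o(1)}$ uniformly. Taking the infimum over $\lambda$
proves (b).
\end{proof}

\section{Proof of Theorems~\ref{thm:regular} and~\ref{thm:tame} -- Upper bounds for
R-BT}\label{app:upper}

We realize the rewards as $k$ independent i.i.d.\ sequences, where the $s$th pull
of an arm reveals the $s$th term of its sequence. Let $\hat\nu_{i,s}$ be the
empirical law of the first $s$ terms for arm $i$.

\subsection{Divergences at finite resolution}

Consider the continuous piecewise linear functions with finitely many rational
breakpoints and rational values there, which are constant on both unbounded
pieces. Enumerate them as $\varphi_1=0,\varphi_2,\dots$, and define
\[
D_m(P,Q)=\max_{v\le m}\Big\{\int\varphi_v\,dP-\log\int e^{\varphi_v}dQ\Big\}.
\]
Each $D_m$ is nonnegative, finite and jointly continuous. The Donsker--Varadhan
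formula \cite[Lemma~6.2.13]{DZ} states that $D(P,Q)$ is the supremum of the
expression in braces over all bounded continuous functions. Every such function is
a pointwise limit of a uniformly bounded sequence of $\varphi_v$'s. Thus
$D_m\uparrow D$.

\begin{lemma}\label{lem:dev}
For fixed positive integers $s_1,\dots,s_k$ and any $z$,
\[
\PP_\nu\Big(\sum_is_iD_m(\hat\nu_{i,s_i},\nu_i)\ge z\Big)\le m^ke^{-z}.
\]
\end{lemma}

\begin{proof}
The variable $\exp(s_iD_m(\hat\nu_{i,s_i},\nu_i))$ is a maximum of $m$ nonnegative
variables of mean one, so its mean is at most $m$. Apply independence across arms
and Markov's inequality.
\end{proof}

For a regular budget, define
\[
J_j^m(\nu)=\inf_{\xi\in O_j^m}\sum_ib_i^m(\xi)\,D_m(\xi_i,\nu_i).
\]

\begin{lemma}\label{lem:limit}
For a regular budget, the following hold.
\begin{enumerate}
\item[(a)] If $\nu^u\to\nu$ weakly in $\cL^k$ and $m(u)\to\infty$, then
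$\liminf_uJ_j^{m(u)}(\nu^u)\ge J_j(\nu)$.
\item[(b)] If $J_j\ge\theta$ on a cell $K$, then $\liminf_m\inf_KJ_j^m\ge\theta$.
\item[(c)] $J_j$ is lower semicontinuous on $\cL^k$, and $J_j(\nu)>0$ whenever $j$ is
suboptimal in $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1]$ with $c_i\ge\eta$ for all $i$. Then $b_i^m\ge\eta$ as well.

(a) We may assume that the lower limit is a finite number $C$. After passing to a
subsequence, choose $\xi^u\in O_j^{m(u)}$ with
\begin{equation}\label{eq:seq}
\sum_ib_i^{m(u)}(\xi^u)\,D_{m(u)}(\xi^u_i,\nu^u_i)\to C.
\end{equation}
In particular, $\limsup_uD_{m(u)}(\xi_i^u,\nu_i^u)\le C/\eta$ for each $i$.

We first show that $(\xi^u)$ is tight. For positive integers $L$ and $R$, use the
test function that is $0$ on $[-R,R]$, equals $L$ outside $(-R-1,R+1)$, and is linear
in between. It gives
\[
\limsup_u\xi^u_i(|y|\ge R+1)\le\frac{C/\eta+\log\big(1+e^L\nu_i(|y|>R)\big)}L.
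\]
The right side becomes arbitrarily small on choosing first $L$ and then $R$ large.
So along a further subsequence, $\xi^u$ converges to some $\lambda\in\cP^k$.

Each $\xi^u$ is within $1/m(u)$ of an instance of $\E$ in which $j$ is optimal. Since
$\E$ is closed and the means are continuous on it, $\lambda\in\E$ and $j$ is optimal
in $\lambda$. The sets $N^{m(u)}(\xi^u)$ lie in balls around $\lambda$ whose radii tend
to zero. Lower semicontinuity of $c_i$ therefore gives
\[
\liminf_ub_i^{m(u)}(\xi^u)\ge c_i(\lambda).
\]
For each fixed $p$, the function $D_p$ is continuous and $D_{m(u)}\ge D_p$ for large
$u$. Letting $p\to\infty$ gives
\[
\liminf_uD_{m(u)}(\xi^u_i,\nu^u_i)\ge D(\lambda_i,\nu_i).
\]
Combine these two bounds with~\eqref{eq:seq}. Each $D(\lambda_i,\nu_i)$ is at most
$C/\eta$, and it is zero when $c_i(\lambda)=\infty$. So $\lambda$ is a $j$-decoy for
$\nu$, and its cost is at most $C$.

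(b) Otherwise there are $m(u)\to\infty$ and $\nu^u\in K$ with
$\sup_uJ_j^{m(u)}(\nu^u)<\theta$. A subsequence of $(\nu^u)$ converges in $K$, which
contradicts (a).

(c) Taking $\xi$ to be a decoy shows that $J_j^m\le J_j$. With (a), this gives lower
semicontinuity. If $J_j(\nu)=0$, there are $j$-decoys $\lambda^u$ with
$\eta\sum_iD(\lambda^u_i,\nu_i)\to0$. By Pinsker's inequality, $\lambda^u\to\nu$. Then
$\nu\in\E$, and $j$ is optimal in $\nu$ by continuity of the means.
\end{proof}

\subsection{Choice of the inputs}

We need regular budgets $(\E^l,c^l)$ with two properties:
\begin{enumerate}
\item[(P1)] $\E^l\subset\E$, and $c^l\ge c$ on $\E^l$.
\item[(P2)] Each $\lambda\in\E$ lies in $\E^l$ for all large $l$, and
$c^l(\lambda)\to c(\lambda)$.
\end{enumerate}
For Theorem~\ref{thm:regular}, the constant sequence has both.

For Theorem~\ref{thm:tame}, let $\E^l$ be increasing cells with union $\E$. Fix $i$.
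For each rational $q>0$, write $\{c_i<q\}$ as a countable union of cells $F$, and
enumerate all the resulting pairs $(q,F)$. For $\lambda\in\E^l$, put
\[
c_i^l(\lambda)=\inf\{q:(q,F)\text{ is among the first $l$ pairs and }\lambda\in F\}.
\]
This function is lower semicontinuous and bounded away from zero. It is at least
$c_i$, and hence infinite when $i$ is optimal. It decreases to $c_i$ as
$l\to\infty$. So these budgets are regular and satisfy (P1) and (P2).

By (P1), a decoy for $(\E^l,c^l)$ is a decoy for $(\E,c)$ of no larger cost. The
function~\eqref{eq:J} for $(\E^l,c^l)$ is therefore at least $J_j$.

Next, form a countable list of triples $(j,K,\theta)$ as follows.
\begin{enumerate}
\item[(i)] For each $j$, write $\{\lambda\in\E:\Delta_j(\lambda)>0\}$ as a countable
union of cells $K$, and include the triples $(j,K,1)$. This is possible because $\E$
is $\sigma$-compact and gaps are continuous on cells.
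\item[(ii)] For Theorem~\ref{thm:tame}, also write $\{a_j>\theta\}$ as a countable
union of cells $K$, for each $j$ and each rational $\theta>0$. Include the triples
$(j,K,\theta)$.
\end{enumerate}
For every triple we have $J_j\ge\theta$ on $K$, by feasibility in (i) and by
$a_j\le J_j$ in (ii).

Let $I_j^l$ denote the function $J_j^{m_l}$ for the budget $(\E^l,c^l)$. By
Lemma~\ref{lem:limit}(b), we can choose $m_1<m_2<\cdots$ so that
\begin{equation}\label{eq:choice}
I_j^l\ge\theta-\frac1{4l}\ \text{ on }K
\qquad\text{for each of the first $l$ triples }(j,K,\theta).
\end{equation}
For Theorem~\ref{thm:regular}, set $a_j=J_j$. In both theorems we then have
\begin{equation}\label{eq:liminf}
\liminf_{l\to\infty}I_j^l(\nu)\ge a_j(\nu)\qquad\text{for every }\nu\in\cL^k.
\end{equation}
For Theorem~\ref{thm:regular}, this is Lemma~\ref{lem:limit}(a) with $\nu^u=\nu$, since
the budget does not depend on $l$. For Theorem~\ref{thm:tame}, it follows
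from~\eqref{eq:choice} and the triples in (ii).

\subsection{Regret analysis}

\emph{Epoch $r$} consists of the rounds $t$ with $e^{r-1}\le t<e^r$. The parameters $l$
and $m$ are constant within an epoch. They are nondecreasing in $r$ and tend to
infinity, and $l\le m\le\log r$ for large $r$. Call a pull \emph{forced} if it is made
by Rule~1 or Rule~2. Fix $\nu\in\cL^k$ and a suboptimal arm $j$.

\medskip\noindent\textbf{Step 1: Forced pulls.}
A forced pull of arm $j$ requires $u_j<2mr$. With $r$ and $m$ evaluated at round $n$,
the number of forced pulls of $j$ up to round $n$ is therefore at most $2mr$. For
large $n$,
\begin{equation}\label{eq:forced}
2mr\le\min\{f(n)\log n,\ 2r\log r\}.
\end{equation}

\noindent\textbf{Step 2: Other pulls.}
Let $A_r$ be the event that Rule~3 or Rule~4 pulls arm $j$ at least once in epoch $r$.

If Rule~3 does so, then $\xi\in O_j^m$. Both $u_i$ and $2mr$ are at least
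$(1+1/l)b_i^m(\xi)r$ for every $i$, and hence so is $s_i$. It follows that
\[
\sum_is_iD_m(\hat\nu_{i,s_i},\nu_i)\ge(1+1/l)\,r\,I_j^l(\nu)
\]
for some $s\in\{1,\dots,2mr\}^k$. We apply Lemma~\ref{lem:dev} to each such $s$.

If Rule~4 does so, then the median for arm $j$, or the median for a fixed optimal arm,
is at least $\Delta_j/2$ away from that arm's mean. At least half of that arm's $r$
block averages then deviate by this much. The blocks are the same throughout the
epoch. Let $p_m$ be the largest probability, over arms, that an average of $m$ rewards
deviates from its mean by at least $\Delta_j/2$. The weak law of large numbers gives
$p_m\to0$. A union bound over subsets of blocks bounds the probability for each of the
two arms by $2^rp_m^{r/2}$. Altogether,
\begin{equation}\label{eq:error}
\PP_\nu(A_r)\le(2m^2r)^k\exp\big(-(1+1/l)\,r\,I_j^l(\nu)\big)+2(4p_m)^{r/2}.
\end{equation}
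The prefactor is $e^{o(r)}$, and the last term is $O(e^{-\theta r})$ for every
$\theta$. By~\eqref{eq:liminf},
\begin{equation}\label{eq:rate}
\PP_\nu(A_r)=O(e^{-\theta r})\qquad\text{for every }\theta<a_j(\nu).
\end{equation}

\noindent\textbf{Step 3: The exponents.}
The expected number of unforced pulls of $j$ up to round $n$ is at most
\[
\sum_{r\le1+\log n}e^r\,\PP_\nu(A_r).
\]
By~\eqref{eq:rate}, this is $O(n^{1-\theta})$ for every $\theta<\min\{1,a_j(\nu)\}$, and
it is $O(1)$ if $a_j(\nu)>1$. With~\eqref{eq:forced}, this proves \eqref{eq:mean}
and~\eqref{eq:near} with $a_j$ in place of $J_j$.

For the tail, let $x\ge(\log n)^{1+\gamma}$. For large $n$, at most $x/2$ pulls of $j$
are forced, by~\eqref{eq:forced}. So $T_j(n)>x$ requires more than $x/2$ unforced
pulls, and one of them occurs after round $x/2$. For $0<\theta<a_j(\nu)$,
\[
\PP_\nu(T_j(n)>x)\le\sum_{r>\log(x/2)}\PP_\nu(A_r)=O(x^{-\theta}),
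\]
with a constant independent of $n$ and $x$. This proves~\eqref{eq:tail} with $a_j$ in
place of $J_j$, the case $a_j(\nu)=0$ being trivial.

\medskip\noindent\textbf{Step 4: The budget is met.}
Now let $\nu\in\E$. By~\eqref{eq:choice} and the triples in (i), we have
$I_j^l(\nu)\ge1-1/(4l)$ for large $l$. Note that $(1+1/l)(1-1/(4l))\ge1+1/(2l)$. For
large $r$, \eqref{eq:error} therefore gives
\[
e^r\,\PP_\nu(A_r)\le(2r\log^2r)^k\,e^{-r/(2\log r)}+2e^r(4p_m)^{r/2},
\]
which is summable. The expected total number of unforced pulls of $j$ is thus finite.
With~\eqref{eq:forced}, this proves consistency at $\nu$.

It remains to bound the forced pulls when $c_j(\nu)<\infty$. Let $r$ and $m$ refer to
round $n$. Let $G$ be the event that the L\'evy distance between $\hat\nu_{i,s}$ and
$\nu_i$ is below $1/m$ for all $i$ and all $s\ge r^{1/4}$. The L\'evy distance is at
most the uniform distance between distribution functions. By the
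Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Mas}, the latter is at least $z$ with
probability at most $2e^{-2sz^2}$. Since $m\le\log r$,
\[
\PP_\nu(G^c)\le2k\sum_{s\ge r^{1/4}}e^{-2s/m^2}=o(1/m).
\]
Consider a forced pull of $j$ in an epoch $r'\le r$ with parameters $l'$ and $m'\le m$.
If it is made by Rule~1, or if $r'\le\sqrt r$, then $u_j<2m\sqrt r=o(r)$. Otherwise it
is made by Rule~2, and $s_i\ge\sqrt{r'}\ge r^{1/4}$ for all $i$. As $n\to\infty$, we have
$l'\to\infty$ uniformly over these epochs, so $\nu\in\E^{l'}$ by (P2). On $G$ we also
have $\rho(\nu,\xi)<1/m'$. Hence $b_j^{m'}(\xi)\le c_j^{l'}(\nu)$, and
\[
u_j<(1+1/l')\,c_j^{l'}(\nu)\,r'\le(c_j(\nu)+o(1))\,r,
\]
where the $o(1)$ is deterministic. Thus at most $(c_j(\nu)+o(1))r$ pulls of $j$ are
forced on $G$. The complement of $G$ contributes at most $2mr\,\PP_\nu(G^c)=o(r)$ to the
expectation. Since $r\sim\log n$, the budget is met.

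This proves Theorem~\ref{thm:tame}, and all of Theorem~\ref{thm:regular}
except~\eqref{eq:exact}. The equality in~\eqref{eq:exact} follows from~\eqref{eq:mean}
and Theorem~\ref{thm:lower}(a). The strict inequality follows from
Lemma~\ref{lem:limit}(c). \qed

\section{Appendix for Section~\ref{sec:examples} -- Standard models}
\label{app:examples}

Continuity properties of $\dinf$ are known for both classes~\cite{HT,AJK}. For
completeness, we prove what we need.

\begin{lemma}\label{lem:usc}
Let $\M$ be $\B([0,1])$ or $\G(\epsilon,B)$, and let $\beta<\bar\mu$. On
$\M\times(-\infty,\beta]$, the function $\dinf$ is bounded and upper semicontinuous, and
$\dinf(P,y)=0$ if and only if $\mu(P)\ge y$.
\end{lemma}

\begin{proof}
The class $\M$ is convex, and $Q=(1-w)P+w\delta_{\bar\mu}$ has $D(P,Q)\le-\log(1-w)$. A
single $w<1$ gives $\mu(Q)>\beta$ for all $P\in\M$, which proves boundedness. If
$\mu(P)\ge y$, every $w>0$ gives $\mu(Q)>y$, so $\dinf(P,y)=0$. The converse follows from
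Pinsker's inequality and continuity of the mean on $\M$.

For semicontinuity, let $(P_u,y_u)\to(P,y)$. Fix $Q\in\M$ with $\mu(Q)>y$ and
$D(P,Q)<\infty$. For $\G(\epsilon,B)$, we may assume that $Q$ satisfies the moment
constraint strictly. Indeed, mixing in a little of $\delta_0$ achieves this, keeps the
mean above $y$, and raises $D(P,Q)$ arbitrarily little. Fix $w\in(0,1)$ with
$(1-w)\mu(Q)+w\mu(P)>y$.

Split $[-R,R)$ into finitely many intervals whose endpoints, including $\pm R$, are not
atoms of $P$. Let $S_1,\dots,S_N$ be those of positive $P$-mass, and let $S_0$ be the
complement of their union in $\mathbb R$. Then $p_R:=P(S_0)=1-P([-R,R))$, and $Q(S_v)>0$
for $v\ge1$. For large $u$, define
\[
\tilde Q_u=Q(\cdot\cap S_0)+\sum_{v\ge1}Q(S_v)P_u(\cdot\mid S_v),
\qquad Q_u=(1-w)\tilde Q_u+wP_u.
\]
Passing from $Q$ to $\tilde Q_u$ moves mass only within the intervals, and keeps it in
$[0,1]$ in the bounded case. If the intervals are short enough, then
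$\tilde Q_u,Q_u\in\M$ and $\mu(Q_u)>y_u$ for all large $u$.

The density $dP_u/dQ_u$ is at most $1/w$ on $S_0$. On $S_v$, for $v\ge1$, it is at most
$P_u(S_v)/((1-w)Q(S_v))$. Since $P_u(S_v)\to P(S_v)$ for every $v$,
\begin{align*}
\limsup_u\dinf(P_u,y_u)
&\le\sum_{v\ge1}P(S_v)\log\frac{P(S_v)}{Q(S_v)}+\log\frac1{1-w}+p_R\log\frac1w\\
&\le D(P,Q)+p_R\log\frac1{p_R}+\log\frac1{1-w}+p_R\log\frac1w,
\end{align*}
where the second line uses data processing. Let $R\to\infty$, then $w\to0$, and take the
infimum over $Q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
For $\beta<\bar\mu$, consider the cell $\E_\beta=\{\lambda\in\M^k:\mu^*(\lambda)\le\beta\}$.
By Lemma~\ref{lem:usc}, the formula $c_i=1/\dinf(\lambda_i,\mu^*)$ holds there for optimal
arms too, and the restriction of the budget to $\E_\beta$ is regular. When $\mu^*=\bar\mu$,
every suboptimal arm has $c_i=0$. So $\{c_i<q\}$ is the union of its intersections with
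the $\E_\beta$, for rational $\beta<\bar\mu$, and the set
$\{\lambda\in\M^k:\mu^*=\bar\mu,\ \Delta_i>0\}$. The full budget is therefore tame.

A $j$-decoy has $\lambda_j=\nu_j$, so none exists if $\nu_j\notin\M$. Suppose that
$\nu_j\in\M$ and $\mu_j<\bar\mu$. The other coordinates of the decoy can be chosen
separately. An arm with $\nu_i\in\M$ and $\mu_i\le\mu_j$ can be left unchanged at no cost.
Every other arm must be changed, and so must become suboptimal. This gives the formula
in~\eqref{eq:FG}. If $\nu\in\M^k$, an optimal arm $i$ has $D(P,\nu_i)\ge\dinf(P,\mu_j)$ and
contributes at least one. Hence the budget is feasible.

Let $J_{j,\beta}$ be the function~\eqref{eq:J} for the budget restricted to $\E_\beta$. It
equals $J_j$ wherever $\mu_j\le\beta$, so Lemma~\ref{lem:limit}(c) gives the positivity
in~\eqref{eq:FG}. Let $V_j=\{\nu\in\G^k:\Delta_j>0\}$, which is $\sigma$-compact. Set
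$a_j=J_j$ on $\{\nu\in V_j:\nu_j\ne\delta_{\bar\mu}\}$ and $a_j=0$ elsewhere. For
$\theta>0$,
\[
\{a_j>\theta\}=\{\nu\in V_j:\nu_j\notin\M\}\ \cup
\bigcup_{\beta\in\mathbb Q,\ \beta<\bar\mu}
\{\nu\in V_j:\mu_j\le\beta,\ J_{j,\beta}(\nu)>\theta\}.
\]
This set is $\sigma$-compact, because $\M$ is closed, means are continuous on cells, and
$J_{j,\beta}$ is lower semicontinuous. Theorem~\ref{thm:tame} now provides the algorithm.
No suboptimal arm of an instance in $\M^k$ equals $\delta_{\bar\mu}$, so the last claim
follows from~\eqref{eq:tail} and Theorem~\ref{thm:lower}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sg}]
A weakly convergent sequence in $\SG(\sigma)$ is tight and has variances at most
$\sigma^2$. Its means are therefore bounded, and it is uniformly integrable. So the means
converge, and the limit lies in $\SG(\sigma)$ by Fatou's lemma. Thus $\E$ is a closed subset
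of $\G^k$ on which the means are continuous. Each $c_i$ is continuous as a map into
$[0,\infty]$. This proves tameness, and regularity when $H<\infty$.

Let $\nu\in\E$ have an optimal arm $i$ and a suboptimal arm $j$, and let $\lambda$ be a
$j$-decoy. Then $\mu(\nu_i)-\mu(\lambda_i)>\Delta_i(\lambda)$. In particular
$\lambda_i\ne\nu_i$, so $\Delta_i(\lambda)>0$. For every real $z$, the variational
inequality for $D$ gives
\[
D(\lambda_i,\nu_i)\ge z\big(\mu(\lambda_i)-\mu(\nu_i)\big)-z^2\sigma^2/2.
\]
Optimizing over $z$ gives $D(\lambda_i,\nu_i)\ge\Delta_i(\lambda)^2/(2\sigma^2)$. So the cost
is at least one, and the budget is feasible.

Now let $\nu_1=\cN(\mu_1,\tau^2)$, which is not in $\SG(\sigma)$. In any $j$-decoy, arm~1
must change, and so it has some gap $h>0$. Its mean is then $\mu_1-\Delta_j(\nu)-h$, and its
variance is at most $\sigma^2$. Among laws with a given mean and variance, the Gaussian
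minimizes the divergence to $\nu_1$. This minimum decreases as the variance increases up to
$\tau^2$. Since $\Delta_j(\nu)\ge g$, the cost is at least
\[
\frac{\kappa(g+h)^2+\sigma^2(\kappa-1-\log\kappa)}{\min\{h,H\}^2}.
\]
Equality holds when $\Delta_j(\nu)=g$, $\lambda_1=\cN(\mu_1-g-h,\sigma^2)$, and the other
arms are unchanged. The expression decreases for $h<H$ and increases for $h>H$. Its infimum
is the stated value of $J(\nu)$.

If $\nu_1$ is Laplace, the same decoys have $D(\lambda_1,\nu_1)=O(h)$ as $h\to\infty$. For
$H=\infty$ their cost is $O(1/h)$, so $J(\nu)=0$.
\end{proof}

\end{document}
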